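\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1.25in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\NP}{\mathrm{Nash}_{\Phi}}
\newcommand{\LP}{\mathrm{LQRE}_{\lambda\Phi}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title{Bracketing and Well-Posedness in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how sharp the predictions of an anonymous, distribution-monotone solution concept that permits bracketing can be. Call it well-posed if it has a closed graph and convex values, as every continuous point prediction does. On the class of all finite $n$-player games, the well-posed concepts are exactly the logit statistic response equilibria whose precision times average absolute risk tolerance is at most $1/(n-1)$. On two-player zero-sum games exactly two more families appear: Min-Max-Mean response equilibria, and equilibria in best responses to the average of two opposite CARA certainty equivalents. For every other statistic response equilibrium we construct a zero-sum game with a non-convex set of solutions, and we show that no refinement is well-posed.
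\end{abstract}

\section{Introduction}

Suppose that an analyst has to predict how a penalty kick will be taken. If the kicker and the goalkeeper maximize expected payoffs in this zero-sum game, she faces no selection problem. The solutions form a convex set, and a small error in the payoffs cannot produce a solution far from that set. In a coordination game she is less fortunate. There are several separate Nash equilibria, and any rule for choosing among them must jump as the payoffs vary. This paper asks which models of behavior put the analyst in the first position.

We work in the framework of \citet*{SSTW}, henceforth SSTW. Their axioms say that names of players are irrelevant, that a stochastically dominated action is not played more often than the action dominating it, and that solutions of two games combine into a solution of the game in which both are played at once. They prove that such a solution concept refines a \emph{statistic response equilibrium} (SRE). In an SRE, players score each action by an average $\Phi$ of certainty equivalents with constant absolute risk aversion (CARA). They then best respond to the scores, or logit respond with a precision $\lambda$.

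An SRE can have many solutions, and the axioms do not say which to keep. We determine how far this conclusion can be tightened. Call a solution concept \emph{well-posed} if it has a closed graph and convex values. This covers every continuous point prediction, and also allows the ties that occur among minimax strategies.

We first show that the representation of SSTW holds on every class of games closed under composition and renaming of players (Theorem~\ref{th_domain}). SSTW ask whether classes such as symmetric or zero-sum games give rise to new notions of equilibrium. Under their axioms alone, players in these classes still best respond or logit respond to a single statistic.

Once well-posedness is required, the class of games matters. Let $\tau$ be the average absolute risk tolerance of the certainty equivalents that make up $\Phi$. On all $n$-player games, on symmetric games, and on potential games, the well-posed concepts satisfying the axioms are exactly the logit SREs whose noise obeys the lower bound
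\[
1/\lambda\ \geq\ (n-1)\,\tau
\]
(Theorem~\ref{th_general}). These make a unique prediction in every game, whatever its size and stakes. For risk-neutral players $\tau$ is infinite, and only uniform randomization survives.

Our main result concerns two-player zero-sum games (Theorem~\ref{th_zero}). Exactly two further families become well-posed. One consists of the Min-Max-Mean response equilibria, which SSTW derive from a scale-invariance axiom that we do not use. The other is a one-parameter extension of minimax play, in which players best respond to the average of a risk-averse certainty equivalent and its risk-loving mirror image.

That the list cannot be extended is shown by examples (Theorem~\ref{th_examples}). For every SRE outside it we construct a zero-sum game whose solution set is not convex and whose solutions are not interchangeable. In particular, apart from Min-Max-Mean, a logit SRE is unique in all two-player zero-sum games only if it is unique in all two-player games.

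\subsection{Related literature}

The closest work is SSTW. Their proof elicits the statistic through specially designed test games, which a restricted class need not contain. We replace these by a separation argument. Like the characterization of monotone additive statistics by \citet*{MPST}, it combines the theorem of \citet{AN} with a positive functional on a space of continuous functions. Continuous single-valued rules for one decision maker are characterized by \citet*{SSTWiid}. Characterizations that leave no room for refinements are known for maximin play and for Nash equilibrium, under different axioms \citep{BB19,BB24,Norde}.

The idea that risk attitudes and noise together can make every game well behaved is due to \citet*{MPS}. They give game-independent sufficient conditions under which risk-averse quantal response equilibria can be computed by no-regret learning. Their action-dependent model includes the logit SREs with a single risk-averse CARA coefficient, and they observe that risk adjustment can destroy the zero-sum structure. \citet{Horwitz} give monotonicity conditions for risk-sensitive versions of constant-sum games, and \citet{Wang} gives payoff-dependent uniqueness thresholds for risk-neutral logit. Our conditions are necessary as well as sufficient. They cover arbitrary mixtures of risk aversion and risk seeking, and apply to all refinements.

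The proofs that the listed families are well-posed use classical tools: contraction in Hilbert's projective metric \citep{Birkhoff,GTH}, uniqueness of perturbed equilibria in zero-sum games \citep{HH}, and the minimax theorem for ratios \citep{vN}. The statistics in our best-response family are weighted utilities \citep{Chew}. \citet{MPST} classify the monotone additive statistics that satisfy betweenness, and our Lemma~\ref{lm_mixture} is a variant of that classification. Our treatment of refinements adapts to zero-sum games the payoff bonuses in the structure theorem of \citet{KM}; see \citet{SS} for its logit version.

\section{Solution Concepts and Axioms}

There are $n\geq2$ players. A game $G=(A,u)$ has finite action sets $A_i$ and payoffs $u_i\colon A\to\R$, where $A=\prod_iA_i$. Actions are drawn from a fixed infinite set that is closed under pairing. For a mixed profile $p\in\prod_i\Delta A_i$, we write $u_i(a_i,p_{-i})$ for the lottery that action $a_i$ yields. All lotteries have finite support.

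The \emph{composite} $G\otimes H$ of $G=(A,u)$ and $H=(B,v)$ has action sets $A_i\times B_i$ and payoffs $u_i(a)+v_i(b)$. In the profile $p\times q$, player $i$ draws her two actions independently from $p_i$ and $q_i$. For a permutation $\pi$ of the players, $G_\pi$ and $p_\pi$ are obtained by giving player $i$ the role of player $\pi(i)$.

A \emph{domain} $\cD$ is a nonempty class of games closed under composition and permutation. Examples are all games, the symmetric games, the exact potential games, and the zero-sum games. A \emph{solution concept} $S$ on $\cD$ assigns a nonempty set $S(G)$ of mixed profiles to each $G\in\cD$. It \emph{refines} $S'$ if $S(G)\subseteq S'(G)$ throughout $\cD$.

\begin{definition}[SSTW]
$S$ satisfies the \emph{basic axioms} if the following hold for all $G,H\in\cD$, $p\in S(G)$ and $q\in S(H)$.
\begin{itemize}
\item \emph{Bracketing:} $p\times q\in S(G\otimes H)$.
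\item \emph{Distribution-monotonicity:} $p_i(a_i)\geq p_i(b_i)$ whenever $u_i(a_i,p_{-i})$ strictly first-order stochastically dominates $u_i(b_i,p_{-i})$.
\item \emph{Anonymity:} $p_\pi\in S(G_\pi)$ for every permutation $\pi$.
\end{itemize}
\end{definition}

We add one requirement.

\begin{definition}
$S$ is \emph{well-posed} if every $S(G)$ is a convex subset of $\prod_i\Delta A_i$, and $S$ has a closed graph: if $p^k\in S(A,u^k)$, $(u^k,p^k)\to(u,p)$ and $(A,u)\in\cD$, then $p\in S(A,u)$.
\end{definition}

A single-valued concept is well-posed exactly when it is continuous in the payoffs.

For a lottery $X$ and a real $t\neq0$, let $K_t[X]=\frac1t\log\E[\ee^{tX}]$. Let $K_{-\infty}$, $K_0$ and $K_\infty$ be the minimum, the mean and the maximum, so that $t\mapsto K_t[X]$ is continuous on $\Rb=[-\infty,\infty]$. Throughout, $\mu$ is a probability measure on $\Rb$ and
\[
\Phi[X]=\int_{\Rb}K_t[X]\,\dd\mu(t)
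\]
is the associated \emph{monotone additive statistic}. It is monotone in first-order dominance, strictly so if $\mu(\R)>0$, and additive over independent sums. By dominated convergence, it is jointly continuous in the outcomes and their probabilities as long as the probabilities stay positive. If $\mu(\R)=1$, it is continuous without this restriction.

A profile $p$ belongs to $\NP(G)$ if each $p_i$ is supported on maximizers of $\Phi[u_i(\cdot,p_{-i})]$. For $\lambda\geq0$, it belongs to $\LP(G)$ if
\[
p_i(a_i)\propto\exp\big(\lambda\Phi[u_i(a_i,p_{-i})]\big)\qquad\text{for every }i.
\]
The SREs are the concepts $\LP$, together with the concepts $\NP$ for which $\mu(\R)=1$. SSTW (Section 4) show that each SRE has a solution in every game and satisfies the basic axioms. Each also has a closed graph. This follows from the continuity of $\Phi$, because logit probabilities are bounded away from zero on bounded sets of payoffs. The \emph{Min-Max-Mean response equilibria} are the concepts $\LP$ with $\mu(\{-\infty,0,\infty\})=1$.

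We use the following result of \citet{AN}, in the form stated in Appendix B of SSTW.

\begin{proposition}[Aubrun and Nechita]\label{pr_AN}
If $K_t[X]>K_t[Y]$ for all $t\in\Rb$, then for all large $k$ the sum of $k$ independent copies of $X$ strictly first-order dominates the sum of $k$ independent copies of $Y$.
\end{proposition}

\section{Restricted Domains and Statistic Response Equilibria}

We begin by showing that the representation of SSTW needs no richness of the domain.

\begin{theorem}\label{th_domain}
If $S$ satisfies the basic axioms on a domain $\cD$, then for some monotone additive statistic $\Phi$ it refines $\NP$, or refines $\LP$ for some $\lambda\geq0$.
\end{theorem}

In the first case $\mu$ may have atoms at $\pm\infty$, since a small domain may avoid the games in which $\NP$ is empty. Lemma~\ref{lm_atoms} rules this out for two-player zero-sum games.

The proof is in Appendix~\ref{ap_domain}. For two actions in a solution, we record how much higher all the CARA certainty equivalents of the first are, and how much more often the second is played. Bracketing lets us add these records. Distribution-monotonicity forbids a record that is positive in every entry. A hyperplane therefore separates the records from the positive cone. It gives the statistic, and the weight it puts on the last entry decides between best responses and logit responses.

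\section{Well-Posedness and Risk Tolerance}

The absolute value of the risk tolerance associated with $K_t$ is $1/|t|$. We denote its average by
\[
\tau(\mu)=\int_{\Rb}\frac{\dd\mu(t)}{|t|}\in[0,\infty],
\]
with the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. For $L,h\in\R$, let $C_{L,h}$ be the social interaction game \citep[as in][]{BD} with actions $a_i\in\{-1,1\}$ and payoffs
\[
u_i(a)=a_i\Big(h+L\sum_{j\neq i}a_j\Big).
\]
It is a symmetric potential game.

\begin{theorem}\label{th_general}
Let $\cD$ be a domain that contains every $C_{L,h}$. A solution concept on $\cD$ is well-posed and satisfies the basic axioms if and only if it equals $\LP$ for some $\lambda$ and $\mu$ with
\[
(n-1)\,\lambda\,\tau(\mu)\leq1.
\]
Each such concept has exactly one solution in every game.
\end{theorem}

For example, with two players and $\Phi=K_{-\lambda}$, the equations
\[
p_i(a_i)\propto\frac{1}{\E\big[\ee^{-\lambda u_i(a_i,p_{-i})}\big]}
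\]
have a unique solution in every game. On riskless choices they reduce to logit with precision $\lambda$, which may be as large as we like. If the precision is raised at all while $\Phi$ is held fixed, no continuous selection remains.

The proof is in Appendix~\ref{ap_general}. The product $\lambda\tau$ bounds the elasticity of a player's odds with respect to those of an opponent, and the bound is approached at high stakes. Up to the threshold, responses shrink differences between profiles. Beyond it, $C_{L,h}$ with large $L$ exhibits hysteresis as $h$ varies.

The obstacle is continuity. Point predictions as such are compatible with the axioms at every precision.

\begin{proposition}\label{pr_single}
On the domain of all games, every $\LP$ has a single-valued refinement that satisfies the basic axioms.
\end{proposition}

It follows that, in the logit case of the theorem of SSTW, ``refines $\LP$'' can be improved to ``equals $\LP$'' precisely when $(n-1)\lambda\tau(\mu)\leq1$.

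\section{Zero-Sum Games and Min-Max-Mean Response Equilibria}

We now take $n=2$ and $u_2=-u_1$. For $t\in[0,\infty)$ let
\[
\Psi_t=\tfrac12\,(K_t+K_{-t}),
\]
so that $\Psi_0$ is the expectation.

\begin{theorem}\label{th_zero}
A solution concept on two-player zero-sum games is well-posed and satisfies the basic axioms if and only if it equals one of the following:
\begin{enumerate}
\item[(a)] $\NP$ with $\Phi=\Psi_t$ for some $t\in[0,\infty)$;
\item[(b)] a Min-Max-Mean response equilibrium;
\item[(c)] $\LP$ with $\lambda\tau(\mu)\leq1$.
\end{enumerate}
In case (a) every solution set is a product of two polytopes. In cases (b) and (c) every solution set is a single point.
\end{theorem}

The families are well-posed for different reasons. In (a), the solutions are the minimax strategies of an auxiliary matrix game. In (b), the minimum and the maximum act as fixed bonuses for actions, and the strategic part of the score is still zero-sum. In (c), the zero-sum structure plays no role.

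The theorem gives a new argument for Min-Max-Mean. Suppose an analyst wants logit responses with $\lambda>0$, some weight on the mean, and unique predictions in zero-sum games. Then $\tau(\mu)=\infty$, so she may add weight on the minimum and the maximum, and on nothing else.

Necessity is proved in two steps. First, a well-posed refinement of an SRE on zero-sum games must be the entire SRE (Lemma~\ref{lm_entire}). Second, every SRE outside the list fails to be convex-valued. Say that solutions are \emph{interchangeable} if $(p,q')$ is a solution whenever $(p,q)$ and $(p',q')$ are.

\begin{theorem}\label{th_examples}
In each of the following cases there is a two-player zero-sum game whose solution set is not convex and whose solutions are not interchangeable.
\begin{enumerate}
\item[(i)] The concept is $\NP$, where $\mu(\R)=1$ and $\Phi\neq\Psi_t$ for all $t\in[0,\infty)$.
\item[(ii)] The concept is $\LP$, where $\mu(\R\setminus\{0\})>0$ and $\lambda\tau(\mu)>1$. Here the game can be taken symmetric.
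\end{enumerate}
\end{theorem}

Theorems~\ref{th_examples} and~\ref{th_zero} are proved in Appendices~\ref{ap_examples} and~\ref{ap_zero}. We describe the idea behind (ii), which is the main construction.

At high stakes, the risk-loving part of $\Phi$ reacts mostly to the probability of an action's best outcome, and the risk-averse part to that of its worst outcome. The logit weight of the action is then roughly proportional to
\[
(\text{probability of the best outcome})^{\theta_+}\cdot(\text{probability of the worst outcome})^{-\theta_-},
\]
where $\theta_++\theta_-=\lambda\tau$ when this number is finite. Multiple equilibria arise from a feedback loop with gain above one. Near the threshold both exponents may be below one, so the loop must use both at once. A coordination game does this. In a zero-sum game, however, a large prize for one action is a large loss for the opposing action, which creates a link in the reverse direction with the opposite sign.

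We silence the reverse links by arranging actions in a chain with decreasing stakes. Action $v$ has its best outcome against $v-2$ and its worst against $v-1$. The smaller stakes it faces against later actions are not among its extreme outcomes. A change in log-probabilities then travels down the chain according to
\[
\xi_v=\theta_+\xi_{v-2}-\theta_-\xi_{v-1},
\]
and it grows exponentially exactly when $\theta_++\theta_->1$.

Stakes cannot decrease around a whole cycle. We close the loop with two links that each use only one exponent; the other extreme outcome is pinned to a background action that is played with probability close to one. These links cost a fixed factor, which a long enough chain repays. Finally, we duplicate actions so that the profile at which the feedback is computed becomes an equilibrium.

\section{Conclusion}

Under the axioms of SSTW, continuous point predictions in all games require noise of at least $n-1$ times the average absolute risk tolerance. In two-player zero-sum games the same bound applies, with Min-Max-Mean as the only exception. Allowing convex sets of predictions adds only best responses to $\Psi_t$, and only on the zero-sum domain among those we have considered.

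We leave three questions open. We have not classified the well-posed concepts on zero-sum games with more than two players. Our logit examples may use many actions and high stakes, and it would be useful to know how large they must be near the threshold. Finally, our bounds concern uniqueness and continuity, and we do not know whether the list in Theorem~\ref{th_zero} also marks the boundary of efficient computation.

\appendix

\section{Proof of Theorem~\ref{th_domain}}\label{ap_domain}

Let $M\subseteq C(\Rb)\times\R$ consist of the pairs $(f,s)$ for which there are $G=(A,u)\in\cD$, $p\in S(G)$ and $a,b\in A_1$ with
\[
f(t)=K_t[u_1(a,p_{-1})]-K_t[u_1(b,p_{-1})],\qquad p_1(b)>0,\qquad \ee^{s}p_1(a)\leq p_1(b).
\]
Taking $a=b$ shows that $0\in M$. By bracketing and the additivity of $K_t$, the set $M$ is closed under addition.

Let $O$ be the open convex cone of pairs with $\min f>0$ and $s>0$. Suppose $(f,s)\in M\cap O$. Then $p_1(a)<p_1(b)$. The $k$-fold product of $p$ solves the $k$-fold composite of $G$, and for large $k$ the action $(a,\dots,a)$ strictly first-order dominates $(b,\dots,b)$ by Proposition~\ref{pr_AN}. It is played less often, which violates distribution-monotonicity. So $M\cap O=\emptyset$.

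The convex hull of $M$ also misses $O$. Otherwise, since $O$ is open, a convex combination with rational weights would lie in $O$, and clearing denominators would give an element of $M\cap O$.

By the Hahn--Banach theorem, a nonzero continuous linear functional separates $M$ from $O$. Since $0$ lies in $M$ and in the closure of $O$, we may take it nonpositive on $M$ and nonnegative on $O$. By the Riesz representation theorem there are a finite nonnegative measure $\nu$ on $\Rb$ and a number $\beta\geq0$, not both zero, such that
\begin{equation}\label{eq_sep}
\int f\,\dd\nu+\beta s\leq0\qquad\text{for all }(f,s)\in M.
\end{equation}

Suppose $\beta=0$, and let $\mu=\nu/\nu(\Rb)$. Every $a\in A_1$ and $b\in\supp p_1$ give an element of $M$ when $s$ is small enough. So \eqref{eq_sep} says that player 1 uses only maximizers of $\Phi$.

Suppose $\beta>0$, and normalize it to $1$. No action $a$ can have $p_1(a)=0$, since $s$ could then be arbitrarily large. Taking $s=\log(p_1(b)/p_1(a))$ gives $\int f\,\dd\nu\leq\log(p_1(a)/p_1(b))$. Exchanging $a$ and $b$ gives equality. Thus player 1 logit responds to $\Phi$, where $\nu=\lambda\mu$ and $\mu$ is arbitrary if $\nu=0$.

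In either case, anonymity extends the conclusion to every player. \qed

\section{Proofs of Theorem~\ref{th_general} and Proposition~\ref{pr_single}}\label{ap_general}

\begin{lemma}\label{lm_contract}
If $(n-1)\lambda\tau(\mu)\leq1$, then $\LP(G)$ is a single point for every game $G$.
\end{lemma}

\begin{proof}
If $\lambda\tau(\mu)=0$, then $\lambda=0$ or $\mu(\R)=0$. The logit response is then the same against all totally mixed profiles, and the claim follows. So assume $\lambda\tau(\mu)>0$. Then $\mu(\{0\})=0$ and $\mu(\R)>0$.

For distributions $q,q'$ with full support on a finite set, let
\[
d_H(q,q')=\max\log(q/q')-\min\log(q/q').
\]
Suppose $q\neq q'$. For any payoff vector $x$, the ratio $\E_q[\ee^{tx}]/\E_{q'}[\ee^{tx}]$ is an average of the coordinates of $q/q'$ with positive weights. It therefore lies strictly between their minimum and maximum. Hence, for real $t\neq0$, replacing $q'$ by $q$ changes the difference between the values of $K_t$ at two payoff vectors by strictly less than $d_H(q,q')/|t|$. For $t=\pm\infty$ it does not change this difference.

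Let $p\neq p'$ be two solutions, and let $i$ attain $D=\max_jd_H(p_j,p_j')>0$. Then $p_{-i}\neq p'_{-i}$, as the responses to them differ. Integrating over $t$ gives
\[
D<\lambda\tau(\mu)\,d_H(p_{-i},p'_{-i})=\lambda\tau(\mu)\sum_{j\neq i}d_H(p_j,p'_j)\leq D,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_general}]
Sufficiency follows from Lemma~\ref{lm_contract}, since every SRE has a closed graph and satisfies the basic axioms. Conversely, let $S$ be well-posed and satisfy the basic axioms. By Theorem~\ref{th_domain} and Lemma~\ref{lm_contract}, it suffices to rule out that $S$ refines $\NP$, or refines $\LP$ with $(n-1)\lambda\tau(\mu)>1$.

By anonymity and convexity, averaging a solution of $C_{L,h}$ over all permutations gives a symmetric solution. For fixed $L$, let $\Sigma(h)\subseteq[0,1]$ be the set of probabilities of action $1$ in the symmetric elements of $S(C_{L,h})$. It is a nonempty interval, and $\Sigma$ has a closed graph.

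Suppose each opponent plays $1$ with probability $x$. By additivity, the statistic of action $1$ exceeds that of action $-1$ by
\begin{equation}\label{eq_adv}
2h+(n-1)\psi_L(x),\qquad \psi_L(x)=\Phi[L\xi]-\Phi[-L\xi],
\end{equation}
where $\xi$ equals $1$ with probability $x$ and $-1$ otherwise. Note that $|\psi_L|\leq2|L|$ and $\psi_L(1-x)=-\psi_L(x)$.

First suppose that $S$ refines $\NP$ with $\mu(\R)=0$, and take $L=-1$ and $h=1/2$. Then $\psi_L$ vanishes on $(0,1)$, and \eqref{eq_adv} is positive for $x<1$ and negative for $x=1$. So there is no symmetric solution, a contradiction.

In the remaining cases $\mu(\R)>0$. Let $\bar x=\ee/(1+\ee)$ and $L>0$. At $x=\bar x$,
\[
K_t[L\xi]-K_t[-L\xi]=\frac1t\log\frac{\cosh(tL+1/2)}{\cosh(tL-1/2)}
\]
for real $t\neq0$. The difference is $2L\tanh(1/2)$ at $t=0$ and zero at $t=\pm\infty$. It is positive on $\R$ and tends to $1/|t|$ as $L\to\infty$. So $\psi_L(\bar x)>0$, and $\liminf_L\psi_L(\bar x)\geq\tau(\mu)$ by Fatou's lemma.

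In the Nash case take $L=1$. In the logit case take $L$ with $(n-1)\lambda\psi_L(\bar x)>1$. For $\bar x$ to be a symmetric solution, \eqref{eq_adv} must equal $0$ in the Nash case and $1/\lambda$ in the logit case. Therefore $\bar x\notin\Sigma(h)$ for all $h\geq0$. Likewise, $1-\bar x\notin\Sigma(h)$ for all $h\leq0$.

For $h\geq0$, the interval $\Sigma(h)$ thus meets exactly one of $[0,\bar x]$ and $[\bar x,1]$. The two corresponding sets of $h$ are closed and partition $[0,\infty)$, so one of them is empty. Since $\psi_L$ is bounded, $\Sigma(h)$ lies above $\bar x$ for large $h$. Hence $\Sigma(0)$ lies above $\bar x$. The same argument on $(-\infty,0]$ puts $\Sigma(0)$ below $1-\bar x<\bar x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_single}]
Consider families $z=(z_i^G(a_i))$ of real numbers, indexed by games, players and actions. Let $\mathcal Z$ be the set of those families in which each $z_i^G(a_i)$ lies between the smallest and the largest payoff of $a_i$, and
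\[
z_i^{G\otimes H}(a_i,b_i)=z_i^G(a_i)+z_i^H(b_i),\qquad z_i^{G_\pi}=z^G_{\pi(i)}.
\]
This set is convex and is compact in the product topology. It contains the family of smallest payoffs.

For $z\in\mathcal Z$ define $p_i^G\propto\exp(\lambda z_i^G)$. Then $p^{G\otimes H}=p^G\times p^H$ and $p^{G_\pi}=(p^G)_\pi$. Hence the family $\big(\Phi[u_i(a_i,p^G_{-i})]\big)$ again lies in $\mathcal Z$, and it depends continuously on $z$. The Schauder--Tychonoff theorem gives a fixed point. At this point $S(G)=\{p^G\}$ refines $\LP$, permits bracketing and is anonymous. It inherits distribution-monotonicity from $\LP$.
\end{proof}

\section{Proof of Theorem~\ref{th_examples}}\label{ap_examples}

From now on a zero-sum game is identified with the payoff matrix of player 1, who chooses a row.

\subsection{Best responses}

\begin{lemma}\label{lm_mixture}
Let $\mu(\R)=1$ and $\Phi\neq\Psi_t$ for all $t\in[0,\infty)$. There are lotteries $X,Y$ with rational probabilities and $\Phi[X]=\Phi[Y]=0$, and a mixture $Z$ of $X$ and $Y$, such that $\Phi[-Z]\neq0$.
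\end{lemma}

\begin{proof}
It suffices to find such lotteries with arbitrary probabilities. By continuity we can then round the probabilities and subtract from each lottery its statistic. So suppose that $\Phi[-Z]=0$ for every mixture $Z$ of two lotteries with statistic zero.

Taking $X=Y$ and translating shows that $\Phi[-X]=-\Phi[X]$ for all $X$. Since $K_t[-X]=-K_{-t}[X]$, we get $\Phi=\int\Psi_t\,\dd\bar\mu(t)$, where $\bar\mu$ is the distribution of $|t|$ under $\mu$. We show that $\bar\mu$ is a point mass, contrary to the hypothesis.

Let $X$ equal $2$ with probability $x$ and $-1$ otherwise, with $x\in(0,1)$ chosen so that $\Phi[X]=0$. Put
\[
\phi(t)=\frac{\E[\sinh(tX)]}{t}=\frac{\sinh t}{t}\,\big(2x\cosh t-(1-x)\big),
\]
extended continuously to $t=0$. This function has at most one zero in $[0,\infty)$.

Let $Y$ be a sum of $k\geq2$ independent uniform signs, so that $\Phi[Y]=0$. Let $Z_\eta$ be the mixture with weight $\eta\in(0,1/2]$ on $X$. Then $\Phi[Z_\eta]=0$. We have $\Psi_0[Z_\eta]=\eta\phi(0)$ and, for $t>0$,
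\[
\Psi_t[Z_\eta]=\frac1{2t}\log\frac{(1-\eta)\cosh^kt+\eta\E[\ee^{tX}]}{(1-\eta)\cosh^kt+\eta\E[\ee^{-tX}]}.
\]
As $\eta\to0$, the quotient $\Psi_t[Z_\eta]/\eta$ tends to $\phi(t)/\cosh^kt$. By the inequality $|\log(y/z)|\leq|y-z|/\min(y,z)$, it is dominated by the bounded function $2|\phi(t)|/\cosh^kt$. Hence
\[
\int\frac{\phi(t)}{\cosh^kt}\,\dd\bar\mu(t)=0\qquad\text{for all }k\geq2.
\]
Push the finite signed measure $\phi(t)\cosh^{-2}t\,\dd\bar\mu(t)$ forward by the injective map $t\mapsto1/\cosh t\in[0,1]$. All its moments vanish, so it is zero. Thus $\phi=0$ almost everywhere with respect to $\bar\mu$, and $\bar\mu$ is a point mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_examples}(i)]
Take $X,Y,Z$ from Lemma~\ref{lm_mixture}, and let $\gamma=\Phi[-Z]/2\neq0$. Write $X$ and $Y$ as uniform distributions on lists $(x_k)$ and $(y_k)$ indexed by a common cyclic group $\Z_m$. Let $H$ have rows $\{X,Y\}\times\Z_m$, columns $\Z_m$, and entries
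\[
H_{(X,k),l}=x_{k-l}+\gamma,\qquad H_{(Y,k),l}=y_{k-l}+\gamma.
\]
Let $\bar q$ be uniform on the columns. Let $\bar p$ choose between $X$ and $Y$ with the weights that define $Z$, and choose $k$ uniformly and independently. Against $\bar q$, each row yields $X+\gamma$ or $Y+\gamma$. Against $\bar p$, each column yields $-Z-\gamma$. So every action of either player has statistic $\gamma$.

If $\gamma>0$, add to $H$ a zero row and a zero column, both called $o$. Then $(\bar p,\bar q)$ and $(o,o)$ are solutions, and $(o,\bar q)$ is not. Interior points of the segment between the two solutions that are close to $(\bar p,\bar q)$ are not solutions. There $o$ is played with positive probability and, by continuity, is strictly worse than the other actions.

If $\gamma<0$, use the block matrix $\left(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right)$. Let $\bar p^j$ and $\bar q^j$ be the copies of $\bar p$ and $\bar q$ in block $j\in\{1,2\}$. At $(\bar p^j,\bar q^j)$ the actions in block $j$ have statistic $0$ and the others have statistic $\gamma$. So both of these profiles are solutions, and $(\bar p^1,\bar q^2)$ is not. As before, interior points of the segment between the two solutions that are close to an endpoint are not solutions.
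\end{proof}

\subsection{Logit responses}

Let $\nu=\lambda\mu$. The hypotheses of (ii) say that $\nu(\R\setminus\{0\})>0$ and $\int\dd\nu/|t|>1$. We first reduce the problem to the sign of a determinant.

A \emph{network} consists of nodes $0,1,\dots,d$ and, for each ordered pair of nodes, a lottery $Z_{vw}$ that is uniform on a list of three numbers. We require $Z_{wv}$ to have the distribution of $-Z_{vw}$, also when $v=w$. We identify such a lottery with its list, and a constant list with its value.

For $x\in\R^d$ put $x_0=0$, and let $q$ be the distribution on nodes with $q_w\propto\ee^{x_w}$. Let $X_v$ be the lottery that draws $w$ from $q$ and pays $Z_{vw}$. Define a bounded map $R\colon\R^d\to\R^d$ by
\[
R_v(x)=\lambda\Phi[X_v]-\lambda\Phi[X_0].
\]
To differentiate it, set
\[
W_{vw}(t)=\ee^{x_w}\E[\ee^{tZ_{vw}}],\qquad P_{vw}(t)=\frac{W_{vw}(t)}{\sum_jW_{vj}(t)}.
\]
The derivative of $K_t[X_v]$ with respect to $x_w$ is zero for $t=\pm\infty$. For real $t$ it equals
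\begin{equation}\label{eq_kappa}
\kappa_{vw}(t)=\frac{P_{vw}(t)-q_w}{t}\quad(t\neq0),\qquad \kappa_{vw}(0)=q_w\big(\E[Z_{vw}]-\E[X_v]\big).
\end{equation}
If all payoffs lie in $[-B,B]$, then $|(\log P_{vw})'|\leq2B$. Since $P_{vw}(0)=q_w$, the mean value theorem gives
\begin{equation}\label{eq_bound}
|\kappa_{vw}(t)|\leq\min\big\{1/|t|,\ 2B,\ 2Bq_w\ee^{2B|t|}\big\}.
\end{equation}
Thus $R$ is continuously differentiable, with Jacobian
\[
J_{vw}=\int_\R\big(\kappa_{vw}(t)-\kappa_{0w}(t)\big)\,\dd\nu(t),\qquad 1\leq v,w\leq d.
\]

\begin{lemma}\label{lm_det}
If $\det(I-J)<0$ at some point for some network, then the conclusion of Theorem~\ref{th_examples}(ii) holds.
\end{lemma}

\begin{proof}
Let $T(x)=x-R(x)$ and let $x^*$ be the given point. Near $x^*$ the map $T$ is a diffeomorphism. After moving $x^*$ slightly, we may therefore assume that $T_v(x^*)=\log(N_v/N_0)$ for positive integers $N_0,\dots,N_d$, with the determinant still negative.

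The point $x^*$ is an isolated solution of $T(x)=T(x^*)$, with local degree $-1$. Since $R$ is bounded, $T$ has degree $1$ over $T(x^*)$ on every large ball centered at the origin. So the equation has a second solution $x'$.

Choose functions $z_{vw}\colon\Z_3\to\R$ that enumerate the lists $Z_{vw}$ and satisfy $z_{wv}(-k)=-z_{vw}(k)$. This is possible also for $v=w$, because that list has the form $(-c,0,c)$. Give each player the actions $(v,j,k)$ with $1\leq j\leq N_v$ and $k\in\Z_3$. Let $(v,j,k)$ earn $z_{vw}(k-k')$ against $(w,j',k')$. This matrix is skew-symmetric, so the game is symmetric and zero-sum.

For $x\in\R^d$ with associated distribution $q$, let $\hat q(v,j,k)=q_v/(3N_v)$. Against $\hat q$, the action $(v,j,k)$ yields $X_v$. So $(\hat q,\hat q)$ is a solution exactly when $q_v/N_v\propto\exp(\lambda\Phi[X_v])$, that is, when $T(x)=T(x^*)$.

We obtain two distinct solutions $(\hat q^*,\hat q^*)$ and $(\hat q',\hat q')$. The map $q\mapsto\hat q$ is affine and $x^*$ is isolated, so the segment between them is not contained in the solution set. The profile $(\hat q^*,\hat q')$ is not a solution, because the logit response to $\hat q'$ is $\hat q'$.
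\end{proof}

The next two lemmas supply the network and so complete the proof.

\begin{lemma}\label{lm_chain}
If $\int_{\R\setminus\{0\}}\dd\nu/|t|>1$, then $\det(I-J)<0$ at some point for some network.
\end{lemma}

\begin{proof}
Choose $\alpha>0$ such that $\nu(\{-\alpha,\alpha\})=0$ and the finite numbers
\[
\theta_+=\int_{(\alpha,\infty)}\frac{\dd\nu(t)}{|t|},\qquad\theta_-=\int_{(-\infty,-\alpha)}\frac{\dd\nu(t)}{|t|}
\]
have sum greater than one. Fix a sign $\sigma\in\{+,-\}$ with $\theta_\sigma>0$.

Let $y_0=0$, $y_1=1$ and $y_v=\theta_-y_{v-1}+\theta_+y_{v-2}$. The roots of $z^2=\theta_-z+\theta_+$ are $\rho>1$ and $-\rho'$, where $0\leq\rho'\leq\rho$. For odd $v$,
\[
y_v=\frac{\rho^v+(\rho')^v}{\rho+\rho'}\geq\frac{\rho^{v-1}}2.
\]
So we can fix an odd $m\geq3$ with $\theta_\sigma^2y_m>1$.

\emph{The network.} The nodes are $0,1,\dots,m+1$. To each node $v\geq1$ and each sign $\epsilon$ we assign a source $\ell(v,\epsilon)$:
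\[
\begin{array}{lll}
\ell(1,\sigma)=m+1, & \ell(1,-\sigma)=0, &\\[2pt]
\ell(v,+)=v-2, & \ell(v,-)=v-1 & \text{for }2\leq v\leq m,\\[2pt]
\ell(m+1,\sigma)=m,\quad & \ell(m+1,-\sigma)=0.\quad &
\end{array}
\]
For large $L$, let $L_v=L+(m+1-v)\sqrt L$. When $w=\ell(v,\epsilon)$, set
\[
Z_{vw}=\begin{cases}\epsilon L_v&\text{if }w\neq0,\\ (0,0,2\epsilon L)&\text{if }w=0,\end{cases}
\qquad Z_{wv}=-Z_{vw}.
\]
As $m\geq3$, no pair of nodes is used twice. Set $Z_{00}=(-2L,0,2L)$, and let all remaining lotteries be zero. We evaluate $J$ at the point with $x_v=-\alpha L$ for all $v\geq1$, and let $L\to\infty$.

\emph{Pointwise limits.} For large $L$ all payoffs lie in $[-2L,2L]$. Fix a real $t\notin\{0,\pm\alpha\}$ and let $\epsilon$ be its sign.

Suppose $v=0$ or $\ell(v,\epsilon)=0$. Then $W_{v0}\geq\frac13\ee^{2|t|L}$, while $W_{vw}\leq\ee^{-\alpha L}\ee^{2|t|L}$ for $w\geq1$. So $P_{vw}\to0$ for all $w\geq1$.

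Suppose instead that $s=\ell(v,\epsilon)\geq1$. Then $Z_{v0}$ is $0$ or $(0,0,-2\epsilon L)$, so $W_{v0}\in[2/3,1]$. The weight $W_{vs}=\ee^{-\alpha L+|t|L_v}$ tends to infinity if $|t|>\alpha$ and to zero if $|t|<\alpha$. We claim that
\[
\epsilon Z_{vw}\leq L_v-\sqrt L\qquad\text{for all }w\notin\{0,s\}.
\]
This is clear if $Z_{vw}=0$ or $w=\ell(v,-\epsilon)$. Otherwise $v$ is a source of $w$. If $w>v$, then $|Z_{vw}|=L_w\leq L_v-\sqrt L$. The only case with $w<v$ is $w=1$ and $v=m+1$. There $s\geq1$ forces $\epsilon=\sigma$, so that $\epsilon Z_{vw}=-L_1<0$. This proves the claim, and it gives $W_{vw}/W_{vs}\to0$.

In summary, for $w\geq1$ the probability $P_{vw}(t)$ tends to $1$ if $v\geq1$, $w=\ell(v,\epsilon)$ and $|t|>\alpha$. It tends to $0$ in all other cases.

\emph{The determinant.} Let $w\geq1$, so that $q_w\leq\ee^{-\alpha L}$. By \eqref{eq_bound}, $|\kappa_{vw}(t)|$ is at most $4L\ee^{-\alpha L/2}$ for $|t|\leq\alpha/8$, and at most $8/\alpha$ elsewhere. By dominated convergence, $J$ tends to the matrix $J^\infty$ with entries $J^\infty_{vw}=\epsilon\theta_\epsilon$ when $w=\ell(v,\epsilon)$, and zero otherwise.

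Write $J^\infty=N+\sigma\theta_\sigma e_1e_{m+1}^\top$, where the $e_v$ are coordinate vectors and $N$ is strictly lower triangular. The vector $\xi=(I-N)^{-1}e_1$ satisfies
\[
\xi_1=1,\qquad \xi_v=\theta_+\xi_{v-2}-\theta_-\xi_{v-1}\quad(2\leq v\leq m),\qquad \xi_{m+1}=\sigma\theta_\sigma\xi_m,
\]
with $\xi_0=0$. Hence $\xi_v=(-1)^{v-1}y_v$ for $v\leq m$, and $\xi_m=y_m$ since $m$ is odd. By the formula for the determinant of a rank-one update,
\[
\det(I-J^\infty)=1-\sigma\theta_\sigma\xi_{m+1}=1-\theta_\sigma^2y_m<0.
\]
So $\det(I-J)<0$ for large $L$.
\end{proof}

If the hypothesis of Lemma~\ref{lm_chain} fails, then $\nu$ has an atom at zero. In that case the mean provides the amplification.

\begin{lemma}
If $\nu(\{0\})>0$ and $0<\int_{\R\setminus\{0\}}\dd\nu/|t|\leq1$, then $\det(I-J)<0$ at some point for some network.
\end{lemma}

\begin{proof}
Fix a sign $\sigma$ such that $\theta=\int_{\{t\in\R\,:\,\sigma t>0\}}\dd\nu/|t|$ is positive. Take nodes $0,1,2$ with
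\[
Z_{11}=(-2L,0,2L),\qquad Z_{12}=\sigma\,(3L,-2L,-2L),\qquad Z_{21}=-Z_{12},
\]
and all other lotteries zero. Then $X_0=0$ and $\kappa_{0w}=0$. Evaluate $J$ at $x_1=0$ and $x_2=-2\log L$, and let $L\to\infty$. We have $q_1\to1/2$ and $q_2\leq L^{-2}$.

By \eqref{eq_bound}, the set $\R\setminus\{0\}$ contributes at most $1$ in absolute value to each entry of $J$. Since $\E[Z_{12}]=-\sigma L/3$, formula \eqref{eq_kappa} shows that $\kappa_{11}(0)$, $\kappa_{12}(0)$ and $\kappa_{22}(0)$ tend to zero, while
\[
\kappa_{21}(0)=q_1(1-q_1)\,\sigma L/3.
\]
So $J_{11}$ and $J_{22}$ stay bounded, and $\sigma J_{21}\to\infty$.

For real $t\neq0$ we have $W_{10}=1$ and $\frac13\ee^{2|t|L}\leq W_{11}\leq\ee^{2|t|L}$. If $\sigma t>0$, then $W_{12}\geq\frac13L^{-2}\ee^{3|t|L}$ and $P_{12}\to1$. If $\sigma t<0$, then $W_{12}\leq L^{-2}\ee^{2|t|L}$ and $P_{12}\to0$. By dominated convergence, $\sigma J_{12}\to\theta$. Therefore
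\[
\det(I-J)=(1-J_{11})(1-J_{22})-J_{12}J_{21}\to-\infty.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th_zero}}\label{ap_zero}

The first lemma is a zero-sum version of an example in Appendix C of SSTW.

\begin{lemma}\label{lm_atoms}
If $\varepsilon=\mu(\{-\infty,\infty\})>0$, then $\NP$ is empty for some two-player zero-sum game.
\end{lemma}

\begin{proof}
Take the matrix $\left(\begin{smallmatrix}1+1/\varepsilon&0\\-1/\varepsilon&1\end{smallmatrix}\right)$. Best responses to pure actions are unique and form a cycle of length four, so in any solution both players are totally mixed. Then $K_t$ of the first row exceeds $K_t$ of the second by $1/\varepsilon$ at $t=\pm\infty$, and by at least $-1$ for real $t$. The statistics thus differ by at least $1-(1-\varepsilon)>0$, and player 1 cannot mix.
\end{proof}

\begin{lemma}\label{lm_entire}
On two-player zero-sum games, a well-posed refinement $S$ of an SRE equals that SRE.
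\end{lemma}

\begin{proof}
If $\mu(\R)=0$, the SRE is of logit type and is single-valued by Lemma~\ref{lm_contract}. So assume $\mu(\R)>0$. Fix a matrix $U$ and a solution $(p^*,q^*)$ of the SRE in $U$. We show that $(p^*,q^*)\in S(U)$.

For $r\in\R^{A_1}$ and $s\in\R^{A_2}$, let $U^{r,s}_{ab}=U_{ab}+r_a-s_b$. Let $f_a(s,q)$ be the statistic of $U_{ab}-s_b$ when $b$ is drawn from $q$. Let $g_b(r,p)$ be the statistic of $-U_{ab}-r_a$ when $a$ is drawn from $p$. In the game $U^{r,s}$, the vectors of statistics of the rows and the columns are $r+f(s,q)$ and $s+g(r,p)$.

Let $\mathcal N$ subtract from every coordinate of a vector its first coordinate, and define
\begin{align*}
r'&=\mathcal N\big(f(0,q^*)-f(s,q)+p^*-p\big),\\
s'&=\mathcal N\big(g(0,p^*)-g(r,p)+q^*-q\big).
\end{align*}
Any two coordinates of $f(s,q)$ differ by at most $2\max|U_{ab}|$, and likewise for $g$. So all coordinates of $r'$ and $s'$ lie in $[-B,B]$, where $B=4\max|U_{ab}|+2$.

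In the Nash case let $Q$ be the set of all profiles. In the logit case let $Q$ be the set of profiles whose probabilities are all at least $\delta$. Here $\delta>0$ is so small that $Q$ contains all logit solutions of the games $U^{r,s}$ with $r$ and $s$ bounded by $B$. On the compact convex set $Q\times[-B,B]^{A_1}\times[-B,B]^{A_2}$, the correspondence
\[
(p,q,r,s)\mapsto S(U^{r,s})\times\{(r',s')\}
\]
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(p,q,r,s)$.

At this point, the statistics of the rows of $U^{r,s}$ equal $f(0,q^*)+p^*-p$ up to a common constant. In the Nash case, the optimality of $p$ and of $p^*$ gives
\[
0\leq(p-p^*)\cdot\big(f(0,q^*)+p^*-p\big)\leq-\|p-p^*\|^2.
\]
In the logit case, $\log p-\log p^*$ equals $\lambda(p^*-p)$ up to a constant, so
\[
(p-p^*)\cdot(\log p-\log p^*)=-\lambda\|p-p^*\|^2\leq0,
\]
and the left side is positive unless $p=p^*$. In both cases $p=p^*$. In the same way $q=q^*$.

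It remains to show that $r=s=0$. Write $\osc$ for the largest coordinate minus the smallest. We have $r=\mathcal N\big(f(0,q^*)-f(s,q^*)\big)$. If $s$ is constant on $\supp q^*$, then $r=0$. Otherwise, by the strict monotonicity of $\Phi$, every coordinate of $f(0,q^*)-f(s,q^*)$ lies strictly between $\min s$ and $\max s$. Thus $r=0$ or $\osc r<\osc s$. Symmetrically, $s=0$ or $\osc s<\osc r$. If either vector were nonzero, both strict inequalities would hold. So $r=s=0$, and $(p^*,q^*)\in S(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_zero}]
Let $S$ be well-posed and satisfy the basic axioms. By Theorem~\ref{th_domain} and Lemma~\ref{lm_atoms}, it refines an SRE. By Lemma~\ref{lm_entire} it equals that SRE. Since it has convex values, Theorem~\ref{th_examples} places it in (a), (b) or (c).

Conversely, the listed concepts are SREs, so they satisfy the basic axioms and have closed graphs. We check the claims about their solution sets. Case (c) is Lemma~\ref{lm_contract}.

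In case (b), let $\lambda_0=\lambda\mu(\{0\})$. Logit solutions are totally mixed, so the minimum and the maximum of each action do not depend on the solution. For two solutions $(p,q)$ and $(p',q')$ of $U$ we therefore have, up to additive constants,
\[
\log p-\log p'=\lambda_0U(q-q'),\qquad\log q-\log q'=-\lambda_0U^\top(p-p').
\]
Hence $(p-p')\cdot(\log p-\log p')+(q-q')\cdot(\log q-\log q')=0$, which forces $p=p'$ and $q=q'$.

In case (a), let $\chi(y)=\sinh(ty)$ if $t>0$, and $\chi(y)=y$ if $t=0$. For $t>0$,
\[
\Psi_t[X]-c=\frac1{2t}\log\frac{\E[\ee^{t(X-c)}]}{\E[\ee^{-t(X-c)}]}.
\]
So for every $t\geq0$, the number $\Psi_t[X]-c$ has the sign of $\E[\chi(X-c)]$. Let $M^c$ be the matrix with entries $\chi(U_{ab}-c)$.

Consider a solution $(p,q)$ in which the highest statistic of a row is $c$ and that of a column is $-c'$. Since $\chi$ is odd,
\[
M^cq\leq0,\qquad p^\top M^cq=0,\qquad p^\top M^{c'}\geq0,\qquad p^\top M^{c'}q=0.
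\]
All entries of $M^c$ strictly decrease in $c$, so $c=c'$. Thus the ordinary matrix game $M^c$ has value zero, and $p$ and $q$ are optimal in it. The value of $M^c$ strictly decreases in $c$, so $c$ is the same for all solutions.

Conversely, any pair of optimal strategies of this $M^c$ satisfies the displayed relations with $c'=c$. These say that no row has statistic above $c$, that no column has statistic above $-c$, and that equality holds on the supports. Such a pair is therefore a solution. The solution set is the product of the two polytopes of optimal strategies of $M^c$.
\end{proof}

\end{document}
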